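# A short proof of geometric ergodicity for Bayesian shrinkage models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pal and Khare (2014) proved that the three-block Gibbs sampler for the Normal-Gamma regression model is geometrically ergodic. Their proof rests on estimates for modified Bessel functions and treats three ranges of the shape parameter separately. We give a short proof that uses neither Bessel functions nor cases. A single comparison with an inverse chi-square distribution controls the local variances at both zero and infinity, and each term of the drift function then contracts by the same elementary inequality. The proof gives a quantitative convergence bound and removes the assumption $n\ge 3$. It also applies to the Dirichlet-Laplace sampler for every value of the concentration parameter, including the range that Pal and Khare left open.

**MSC 2020 subject classifications:** Primary 60J05, 60J22; secondary 62F15.

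**Keywords and phrases:** Bayesian shrinkage, geometric ergodicity, Markov chain Monte Carlo, monotone likelihood ratio.

## 1. Introduction

Regression problems with more predictors than observations are now routine. A common Bayesian response is to give each coefficient a normal prior with its own random variance, so that most coefficients are shrunk towards zero while a few may remain large. The resulting models have the form

$$
\begin{aligned}
y\mid\beta,\sigma^2&\sim N_n(X\beta,\sigma^2I_n), &\qquad \beta\mid\sigma^2,\tau&\sim N_p(0,\sigma^2D_\tau),\\
\sigma^2&\sim\text{Inverse-Gamma}(\alpha,\xi), & \tau_1,\dots,\tau_p&\overset{\text{iid}}{\sim} g,
\end{aligned}\tag{1.1}
$$

where $X$ is a known $n\times p$ matrix, $D_\tau=\operatorname{diag}(\tau_1,\dots,\tau_p)$ and $\alpha,\xi>0$. The Normal-Gamma model of Griffin and Brown (2010) takes $g(t)\propto t^{a-1}e^{-bt}$ with $a,b>0$, and $a=1$ gives the Bayesian lasso of Park and Casella (2008). The Dirichlet-Laplace model of Bhattacharya et al. (2015) can also be put in this form.

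The posterior distribution $\Pi$ is explored by a Gibbs sampler that updates $\sigma^2$, $\tau$ and $\beta$ in that order. Let $K_z^m$ be the distribution of this chain after $m$ steps from the state $z$. The chain is *geometrically ergodic* if there are a finite function $G$ and a constant $\rho<1$ such that

$$\|K_z^m-\Pi\|_{TV}\le G(z)\rho^m\qquad\text{for all } z \text{ and } m.$$

Together with moment conditions, this property yields central limit theorems and consistent standard errors for Monte Carlo averages (Flegal and Jones, 2010). Our purpose is to give a short proof of the following result.

**Theorem 1.1.** *The Normal-Gamma Gibbs sampler is geometrically ergodic for all $n,p\ge1$, all $y$ and $X$, and all $\alpha,\xi,a,b>0$.*

For $n\ge3$ this is the main theorem of Pal and Khare (2014), which extended the result of Khare and Hobert (2013) for the Bayesian lasso. The main difficulty is that for $a\le 1/2$ the marginal prior density of $\beta_j$ is unbounded at zero, where the chain might linger. Pal and Khare overcame this by including negative powers of $|\beta_j|$ in their drift function. They wrote the conditional moments of $\tau_j$ as ratios of Bessel functions and estimated the negative moment separately for $a<1/2$, $a=1/2$ and $a>1/2$. Their minorization required further Bessel inequalities.

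We keep their drift and minorization scheme and, up to exponents, their drift function. The simplification is that we never compute a conditional moment of $\tau_j$. We bound these moments by comparison with an inverse chi-square distribution (Proposition A2). The three contraction factors are then, up to an arbitrarily small loss, moments of a small order $s$ of the ratios

$$\chi^2_p/\chi^2_N,\qquad \chi^2_N/\chi^2_{N+1},\qquad \chi^2_{1-4s}/\chi^2_1,\qquad\text{where } N=n+p+2\alpha .$$

Each is less than one because the denominator has more degrees of freedom than the numerator.

Several ingredients have precedents. The closest to Proposition A2 is Lemma 2 of Hobert et al. (2016), which compares two mixing densities through a monotone ratio near the origin, in regression with non-Gaussian errors. Our minorization uses a device found in that paper and in Nishimura and Suchard (2023). The latter authors also bound negative moments for general local scale priors with bounded density, which here means $a\ge1/2$, and they refer to Pal and Khare for smaller $a$. Fractional powers and gamma function inequalities like Proposition A1 appear in Pal and Khare (2014) and, for other samplers, in Awadelkarim et al. (2026) and de la Cruz and Humeniy (2026). The first of the 2026 papers holds the variance parameters fixed, and the second requires shape greater than $1/2$ for gamma mixing. Zhang and Khare (2019) obtain trace class results for a two-block sampler, but show that the three-block operator considered here is not even Hilbert-Schmidt.

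Section 2 fixes notation and Section 3 proves Theorem 1.1. Section 4 deduces the corresponding result for the Dirichlet-Laplace model, and Section 5 comments on the scope of the method. The two auxiliary inequalities are proved in the appendix.

## 2. Notation

- $\mathbb R_+=(0,\infty)$ and $\tilde{\mathbb R}=\mathbb R\setminus\{0\}$. The $j$th column of $X$ is $X_j$, and $\|\cdot\|$ is the Euclidean norm.
- $\text{Gamma}(a,b)$ has shape $a$ and rate $b$, and $\text{Inverse-Gamma}(a,b)$ is the law of its reciprocal.
- For real $\nu>0$, $\chi^2_\nu$ means $\text{Gamma}(\nu/2,1/2)$. Its moment of order $r>-\nu/2$ is
$$M_\nu(r)=2^r\,\frac{\Gamma(\nu/2+r)}{\Gamma(\nu/2)}.$$

We use without comment that $(u+v)^s\le u^s+v^s$ for $u,v\ge0$ and $0<s<1$.

## 3. The Normal-Gamma model

Recall that $N=n+p+2\alpha$. In this section we assume only that $g$ is a positive density on $\mathbb R_+$ and that, for some $s\in(0,1/4)$,

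$$
t^{1-2s}g(t)\ \text{ is nondecreasing near }0,\qquad t^{1+N/2}g(t)\ \text{ is nonincreasing near }\infty. \tag{3.1}
$$

The density $g(t)\propto t^{a-1}e^{-bt}$ satisfies (3.1) for any positive $s<\min\{a/2,1/4\}$.

Put

$$Q(\beta,\tau)=2\xi+\|y-X\beta\|^2+\sum_{j=1}^p\frac{\beta_j^2}{\tau_j}.$$

The posterior density is proportional to

$$(\sigma^2)^{-N/2-1}e^{-Q(\beta,\tau)/(2\sigma^2)}\prod_{j=1}^p\tau_j^{-1/2}g(\tau_j).$$

It is proper, because the likelihood is at most $(2\pi\sigma^2)^{-n/2}$, which has finite prior mean. For $t,x>0$ let

$$h(t,x)=t^{-1/2}e^{-x/(2t)}g(t),\qquad H(x)=\int_0^\infty h(t,x)\,dt\in(0,\infty).$$

As in Pal and Khare (2014), the state space is $\tilde{\mathbb R}^p\times\mathbb R_+^p\times\mathbb R_+$. Writing $Q_0=Q(\beta_0,\tau_0)$, the sampler moves from $z_0=(\beta_0,\tau_0,\sigma_0^2)$ to $z=(\beta,\tau,\sigma^2)$ as follows.

1. Draw $W\sim\chi^2_N$ and set $\sigma^2=Q_0/W$.
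2. Draw the $\tau_j$ independently from the densities $h(\cdot,x_j)/H(x_j)$, where $x_j=\beta_{0j}^2/\sigma^2$.
3. Draw $\beta\sim N_p(\mu,\sigma^2A^{-1})$, where $A=X^TX+D_\tau^{-1}$ and $\mu=A^{-1}X^Ty$.

Each step samples a full conditional distribution, so $\Pi$ is invariant. We write $k(z_0,z)$ for the transition density and $E$ for expectation over one transition from $z_0$.

### 3.1. Drift condition

Define

$$V(z)=Q(\beta,\tau)^s+\sum_{j=1}^p\tau_j^s+\sum_{j=1}^p|\beta_j|^{-2s}$$

and

$$\gamma_0=\max\big\{M_p(s)M_N(-s),\ \ M_N(s)M_{N+1}(-s),\ \ M_{1-4s}(s)M_1(-s)\big\}.$$

In the three products the degrees of freedom differ by $n+2\alpha$, $1$ and $4s$. Each difference exceeds $2s$, so $\gamma_0<1$ by Proposition A1.

**Proposition 3.1.** *For every $\gamma\in(\gamma_0,1)$ there is a finite $c>0$ such that $E[V(z)]\le\gamma V(z_0)+c$ for all $z_0$.*

*Proof.* Let $\lambda=\gamma/\gamma_0>1$. By (3.1), Proposition A2 applies with $(r,\nu)=(s,N+1)$ and with $(r,\nu)=(-s,1-4s)$. Hence there is a constant $C$, independent of $z_0$ and $\sigma^2$, such that

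$$E[\tau_j^{s}\mid\sigma^2]\le\lambda M_{N+1}(-s)\,(x_j^{s}+C),\tag{3.2}$$

$$E[\tau_j^{-s}\mid\sigma^2]\le\lambda M_{1-4s}(s)\,(x_j^{-s}+C).\tag{3.3}$$

We bound the three terms of $V$ in turn.

*First term.* The quadratic $Q(\cdot,\tau)$ is minimized at $\mu$, so

$$Q(\beta,\tau)=Q(\mu,\tau)+(\beta-\mu)^TA(\beta-\mu)\le Q(0,\tau)+Q_0\,W'/W,$$

where $W'=(\beta-\mu)^TA(\beta-\mu)/\sigma^2$. Given $(\tau,\sigma^2)$, the variable $W'$ is $\chi^2_p$, so it is independent of $W$. Therefore

$$E[Q(\beta,\tau)^s]\le M_p(s)M_N(-s)\,Q_0^s+(2\xi+\|y\|^2)^s.\tag{3.4}$$

*Second term.* Since $Q_0\ge\beta_{0j}^2/\tau_{0j}$, we have $x_j=\beta_{0j}^2W/Q_0\le\tau_{0j}W$. By (3.2),

$$E[\tau_j^s]\le\lambda M_N(s)M_{N+1}(-s)\,\tau_{0j}^s+\lambda M_{N+1}(-s)\,C.\tag{3.5}$$

*Third term.* Given $\tau$, $\sigma^2$ and the other coordinates of $\beta$, the variable $\beta_j$ is normal with variance $\sigma^2/A_{jj}$, where $A_{jj}=\|X_j\|^2+1/\tau_j$. Among normal laws with a given variance, the centered one gives the most mass to every interval $[-u,u]$, and so has the largest absolute moment of order $-2s$. Thus

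$$E\big[|\beta_j|^{-2s}\mid\tau,\sigma^2\big]\le M_1(-s)\,\sigma^{-2s}\big(\|X_j\|^{2s}+\tau_j^{-s}\big).$$

Now apply (3.3). Since $\sigma^{-2s}x_j^{-s}=|\beta_{0j}|^{-2s}$ and $\sigma^{-2}\le W/(2\xi)$, we get

$$
\begin{aligned}
E\big[|\beta_j|^{-2s}\big]\le{}&\lambda M_{1-4s}(s)M_1(-s)\,|\beta_{0j}|^{-2s}\\
&+\frac{M_1(-s)M_N(s)}{(2\xi)^s}\big(\|X_j\|^{2s}+\lambda M_{1-4s}(s)\,C\big).
\end{aligned}\tag{3.6}
$$

In each of (3.4)–(3.6), the leading coefficient is at most $\lambda\gamma_0=\gamma$ and the remaining term does not depend on $z_0$. Summing (3.5) and (3.6) over $j$ and adding (3.4) gives the result. $\square$

### 3.2. Minorization condition

**Proposition 3.2.** *For every $d>0$ there are $\epsilon\in(0,1]$ and a probability density $f$ such that $k(z_0,z)\ge\epsilon f(z)$ for all $z$ whenever $V(z_0)\le d$.*

*Proof.* Let $R=\max\{d^{1/s},2\xi,1\}$. If $V(z_0)\le d$, then

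$$2\xi\le Q_0\le R,\qquad R^{-1}\le\beta_{0j}^2\le\tau_{0j}Q_0\le R^2.$$

Both $h(t,x)$ and $H(x)$ decrease in $x$. Writing $\pi(\beta\mid\tau,\sigma^2)$ for the density in step 3, we obtain

$$
\begin{aligned}
k(z_0,z)&=\frac{(Q_0/2)^{N/2}e^{-Q_0/(2\sigma^2)}}{\Gamma(N/2)\,(\sigma^2)^{N/2+1}}\;\pi(\beta\mid\tau,\sigma^2)\prod_{j=1}^p\frac{h(\tau_j,x_j)}{H(x_j)}\\
&\ge\frac{\xi^{N/2}e^{-R/(2\sigma^2)}}{\Gamma(N/2)\,(\sigma^2)^{N/2+1}}\;\pi(\beta\mid\tau,\sigma^2)\prod_{j=1}^p\frac{h(\tau_j,R^2/\sigma^2)}{H(R^{-1}/\sigma^2)}.
\end{aligned}
$$

The last expression is positive and does not involve $z_0$. Integrating it over $\beta$, $\tau$ and $\sigma^2$, in that order, gives

$$\epsilon=\Big(\frac{2\xi}{R}\Big)^{N/2}E\left[\Big(\frac{H(RW)}{H(W/R^2)}\Big)^{p}\right]\in(0,1],\qquad W\sim\chi^2_N.\tag{3.7}$$

Dividing the expression by $\epsilon$ defines $f$. $\square$

We conclude with the standard theorem of Rosenthal (1995, Theorem 12). It concerns any Markov chain with an invariant probability distribution $\Pi$. Suppose that a finite function $V\ge0$ satisfies the inequality of Proposition 3.1 with $0<\gamma<1$, and that the conclusion of Proposition 3.2 holds for some $d>2c/(1-\gamma)$. Then for all $z_0$, $m\ge1$ and $0<u<1$,

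$$\|K^m_{z_0}-\Pi\|_{TV}\le(1-\epsilon)^{um}+\big(\rho_1^{1-u}\rho_2^{u}\big)^m\Big(1+\frac{c}{1-\gamma}+V(z_0)\Big),\tag{3.8}$$

where $\rho_1=(1+2c+\gamma d)/(1+d)<1$ and $\rho_2=1+2(\gamma d+c)$. Since $\rho_1^{1-u}\rho_2^u<1$ for small $u$, we have proved the following.

**Theorem 3.1.** *Let $g$ be a positive density satisfying (3.1). Take $\gamma$ and $c$ from Proposition 3.1, any $d>2c/(1-\gamma)$, and $\epsilon$ from (3.7). Then the Gibbs sampler for (1.1) satisfies (3.8) from every starting state. In particular, it is geometrically ergodic.*

Theorem 1.1 is the case in which $g$ is a gamma density.

## 4. The Dirichlet-Laplace model

In this model the local variances in (1.1) are $\tau_j=\psi_j\phi_j^2\theta^2$, where, independently,

$$\psi_1,\dots,\psi_p\overset{\text{iid}}{\sim}\text{Gamma}(1,\tfrac12),\qquad\phi\sim\text{Dirichlet}(a,\dots,a),\qquad\theta\sim\text{Gamma}(pa,\tfrac12).$$

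Write $\eta=(\psi,\phi,\theta)$, with all coordinates positive. The sampler of Pal and Khare (2014, equation (4.11)) keeps steps 1 and 3 of Section 3. In place of step 2, it draws $\eta$ from its joint conditional distribution given $(\beta_0,\sigma^2,y)$. They proved geometric ergodicity for $n\ge3$ and $a>a^*$, where $a^*\approx1/\pi$, and left the case $a\le a^*$ open.

**Theorem 4.1.** *The Dirichlet-Laplace Gibbs sampler is geometrically ergodic, and satisfies a bound of the form (3.8), for all $n,p\ge1$, all $y$ and $X$, and all $\alpha,\xi,a>0$.*

*Proof.* Under the prior, the products $\theta\phi_j$ are independent $\text{Gamma}(a,1/2)$ variables. Hence the $\tau_j$ are iid with some density $g$. We first check (3.1).

The variable $\log\tau_j=\log\psi_j+2\log(\theta\phi_j)$ is a sum of two independent variables with positive log-concave densities. A convolution of log-concave densities is log-concave (Prékopa, 1973), so its density $q(u)=e^ug(e^u)$ is positive and log-concave. The right derivative of $\log q$ is therefore nonincreasing.

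Because $q$ is integrable, this derivative is positive somewhere, and so it exceeds $2s$ near $-\infty$ for some $s\in(0,1/4)$. The function $e^{Nu/2}q(u)$ is also integrable, since $\tau_j$ has prior moments of all positive orders. The derivative must therefore fall below $-N/2$ near $+\infty$. With $t=e^u$, these two statements give (3.1).

The conditional density of $\eta$ given $(\beta_0,\sigma^2,y)$ is its prior density times a factor that depends on $\eta$ only through $\tau$. Drawing $\eta$ thus amounts to drawing $\tau$ as in step 2 and then drawing $\eta$ from its prior conditional law $\Lambda(\cdot\mid\tau)$. Steps 1 and 3 use $\eta$ only through $\tau$, so $(\beta_m,\tau_m,\sigma_m^2)$ is exactly the chain of Theorem 3.1.

For $m\ge1$, the law of $(\beta_m,\eta_m,\sigma_m^2)$ is obtained from that of $(\beta_m,\tau_m,\sigma_m^2)$ by applying $\Lambda$. The Dirichlet-Laplace posterior is obtained from $\Pi$ in the same way. Applying a Markov kernel cannot increase total variation distance, so (3.8) carries over. $\square$

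**Remark 1.** In their equation (4.21), Pal and Khare use Jensen's inequality to remove $\psi_j$ before treating $\theta\phi_j$. This loses a constant factor, which the drift condition cannot absorb when $a$ is small. Working directly with $\tau_j$ avoids the loss.

## 5. Discussion

The proof uses the mixing density only through (3.1). The first part of that condition prevents the chain from sticking near $\beta_j=0$, and the second prevents the local variances from escaping to infinity. The argument in Section 4 shows that (3.1) holds whenever, under the prior, $\log\tau_j$ has a positive log-concave density and $\tau_j^{N/2}$ has finite mean. Very heavy-tailed priors such as the horseshoe violate the second part and are not covered.

The bound (3.8) has the same form as the quantitative bounds of Pal and Khare (2014), with different constants. We do not claim that it is numerically sharper.

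## Appendix: Mathematical inequalities

**Proposition A1.** *If $\nu>0$ and $0<2s<\nu'-\nu$, then $M_\nu(s)M_{\nu'}(-s)<1$.*

*Proof.* Since $\log\Gamma$ is strictly convex, $u\mapsto\Gamma(u+s)/\Gamma(u)$ is strictly increasing on $\mathbb R_+$. The product in question is the value of this function at $\nu/2$ divided by its value at the larger point $\nu'/2-s$. $\square$

**Proposition A2.** *Let $r\ne0$, $\nu>\max\{0,2r\}$ and $L>0$. Let $g$ be a positive density on $\mathbb R_+$ such that $t^{(\nu+1)/2}g(t)$ is a nonincreasing function of $t^r$ on the set $\{t:t^r>L\}$. For $x>0$, let $T_x$ have density proportional to $t^{-1/2}e^{-x/(2t)}g(t)$. Then for every $\lambda>1$ there is a constant $C>0$ such that*

$$E[T_x^r]\le\lambda M_\nu(-r)\,(x^r+C)\qquad\text{for all }x>0.$$

*Proof.* Let $U\sim\chi^2_\nu$, and choose $C$ so large that $P(CU^{-r}>L)\ge1/\lambda$. Given $x$, define $w>0$ by $w^r=x^r+C$ and put $S=w/U$. Then

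$$E[S^r]=M_\nu(-r)\,(x^r+C),\qquad P(S^r>L)\ge1/\lambda.$$

The density of $S$ is proportional to $t^{-\nu/2-1}e^{-w/(2t)}$. The ratio of the density of $T_x$ to that of $S$ is therefore proportional to

$$\ell(t)=t^{(\nu+1)/2}g(t)\,e^{(w-x)/(2t)}.$$

Since $w-x$ has the sign of $r$, the exponential factor is a decreasing function of $t^r$. Hence $\ell(t)$ is a nonincreasing function of $t^r$ on $\{t^r>L\}$.

By Chebyshev's association inequality, a random variable and a nonincreasing function of it have nonpositive covariance. We apply this to $S^r$ and $\ell(S)$, conditionally on $S^r>L$, to obtain

$$
\begin{aligned}
E[T_x^r]&\le E[T_x^r\mid T_x^r>L]=\frac{E[S^r\ell(S)\mid S^r>L]}{E[\ell(S)\mid S^r>L]}\\
&\le E[S^r\mid S^r>L]\le\frac{E[S^r]}{P(S^r>L)}\le\lambda M_\nu(-r)\,(x^r+C).\qquad\square
\end{aligned}
$$
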